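# Learning Glosten–Milgrom Prices without a Model or an Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

A market maker without a price oracle never sees the value of the asset it trades, and so never sees its own loss. The ZeroSwap paper of Nadkarni et al. left open whether it can nevertheless find the zero-profit quotes of Glosten and Milgrom when the price jumps and the traders' informedness are unknown and arbitrary. We show that it can. We assume only that the hidden price is a martingale with bounded jumps, and that a positive fraction of traders value the asset with bounded, unbiased error. All other behaviour may be adversarial. Against any list of $N$ rival strategies, our algorithm has regret $\tilde O(T^{5/6}\log^{1/6}N)$ over $T$ rounds: no listed rival profits by undercutting it, and none identifies rounds on which it loses money. We prove a matching lower bound. A second algorithm converges at a uniform polynomial rate to the exact Glosten–Milgrom quotes in every hidden Markov market with a bounded number of regimes, with arbitrary unknown jump laws and informedness. Both algorithms rest on a nearly unbiased estimate of the hidden price, built from the market maker's own order flow.

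## 1 Introduction

A market maker stands ready to trade with anyone, including those who know more than it does. Glosten and Milgrom [9] described the quotes that competition should produce in this situation. The ask is the expected value of the asset given a buy order, and the bid is its expected value given a sell order. Tighter quotes lose money, and wider quotes invite a rival. Computing them requires a correct model of both the price and the traders.

The automated market makers of Decentralized Finance have no such model, and their stale prices are a steady source of loss to liquidity providers [17]. An external price feed would help, but it has to be trusted. Nadkarni, Hu, Rana, Jin, Kulkarni and Viswanath [18] therefore posed the problem of reaching the Glosten–Milgrom quotes from the history of trades alone. They gave a Bayesian algorithm for known parameters and a Q-learning algorithm for unknown ones. Their guarantee for the latter concerns the optimal policy for a surrogate reward after a single price jump. They left open the case of unknown, arbitrary jump distributions and informedness, observing that it asks one to track a hidden Markov model with unknown transitions and emissions.

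The obstacle is that the quantity to be driven to zero is never observed. We overcome it by using the martingale property of the price, which a general hidden state does not have. Our contributions are the following.

**A price estimate from trades.** A short randomized sequence of quotes returns a nearly unbiased estimate of the price at the moment the sequence began. This remains true when the market reacts to the quotes, and when informed traders arrive at times correlated with the price (Section 4).

**Bayesian algorithm for unknown parameters.** Any model that predicts order flow with small excess log-loss can be turned into a nearly optimal market maker. This resolves the problem of [18] for arbitrary bounded jump and noise laws, even when they are driven by a hidden regime (Section 5).

**Data-driven algorithm for arbitrary markets.** With no model and no stationarity, we obtain regret $\tilde O(T^{5/6}\log^{1/6}N)$ against any $N$ rivals. For the traders of [18], an explicit polynomial-time version breaks even, keeps a narrow spread and tracks the price under every volatility process (Section 6).

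**The cost of having no oracle.** The rate $T^{5/6}\log^{1/6}N$ is optimal up to logarithmic factors in $T$. In the markets that prove this, a price feed delayed by one round would remove the regret entirely (Section 6.3).

## 2 Related work

**Optimal market making:** Bayesian market makers for a known model are studied in [8, 12, 18]. The follow-up [19] to ZeroSwap treats Gaussian models in which the trade size reveals the trader's valuation, and fits unknown parameters by the EM algorithm. Reinforcement learning with a reward that depends on the true value appears in [6, 7]. Onger and Foscari [20] show that competing no-internal-regret learners approach equilibrium prices in a repeated static game. To our knowledge, no earlier algorithm provably approaches the Glosten–Milgrom quotes for a moving, hidden price with an unknown law.

**Regret in market making and pricing:** In [1, 4, 14] the market price is revealed after each round, so the learner sees its reward. In [15] the reward is cash under an inventory constraint, and valuations are i.i.d. In pricing against a moving value [21], revenue is also observed. Our payoff is never revealed, and our benchmark is competitive pricing and not maximal profit.

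**Techniques:** Reading the efficient price as the long-run forecast of future prices is standard in empirical microstructure [10], and it motivates our estimate. The stages of the estimate resemble noisy binary search [11]. The data-driven algorithm combines exponential weights with a minimax step, as in approachability, internal regret and multicalibration [2, 3, 13]. It samples feedback at random, as in label-efficient prediction [5]. The Bayesian analysis uses the redundancy argument of universal prediction [16].

## 3 Price and trader behaviour model

There are $T$ rounds, and the initial price is $p_0=0$. In round $t$ the market draws a public signal $s_t$, a hidden price $p_t$ and a hidden valuation $v_t\in[-\infty,\infty]$. Their law may depend on all earlier signals, prices, valuations and quotes. The signal may be empty or may be an untrusted price feed, and we assume nothing about it. Let $\mathcal F_t$ contain everything that has happened by the end of round $t$.

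**Market maker and trade actions:** Having seen $s_t$, the market maker posts a bid and an ask $b_t\le a_t$. The trader buys one unit ($d_t=1$) if $v_t>a_t$, sells one ($d_t=-1$) if $v_t<b_t$, and otherwise declines ($d_t=0$). The public history $H_t$ consists of $s_t$ and all earlier signals, quotes and trades.

**External price process:** We assume

$$|p_t-p_{t-1}|\le1,\qquad E[p_t-p_{t-1}\mid\mathcal F_{t-1}]=0.\tag{A1}$$

**Trader behavior:** A trader with $v_t=\pm\infty$ trades at any price, and may choose a direction adversarially. We assume that $|v_t-p_t|\le 1$ whenever $v_t$ is finite, and that for a known $\alpha>0$,

$$\Pr[v_t\text{ finite}\mid\mathcal F_{t-1}]\ge\alpha,\qquad E[(v_t-p_t)\mathbf 1\{v_t\text{ finite}\}\mid\mathcal F_{t-1}]=0.\tag{A2}$$

A market satisfying these assumptions is *admissible*. Its traders are *classical* if, given $\mathcal F_{t-1}$, $s_t$ and $p_t$, the valuation is $+\infty$ or $-\infty$ with probability $\beta_t$ each, and is $p_t$ otherwise. Here $\beta_t\ge\beta>0$ and $1-2\beta_t\ge\alpha$. The basic model of [18] has classical traders with constant $\beta_t$, and i.i.d. jumps in $\{-1,0,1\}$.

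**Objective:** The profits of an ask and of a bid placed at $x$ are

$$u^a_t(x)=(x-p_t)\mathbf 1\{v_t>x\},\qquad u^b_t(x)=(p_t-x)\mathbf 1\{v_t<x\}.$$

Write $u_t=(u^a_t,u^b_t)$ and $\pi_t=E[u_t\mid H_t]$. As a function of the history, $\pi_t$ does not depend on the market maker's algorithm. Conditioning also on the algorithm's coins does not change it.

Fix a tick $\varepsilon\le1/4$ with $1/\varepsilon\in\mathbb N$, and call $\varepsilon\mathbb Z$ the *grid*. The possible *objections* to a pair of quotes $(b,a)$, with their scores under a profit vector $u$, are:

| Objection | Score |
|---|---|
| the ask is too low | $-u^a(a)$ |
| the bid is too high | $-u^b(b)$ |
| undercut the ask at a grid point $x\in[b,a)$ | $u^a(x)$ |
| improve the bid at a grid point $x\in(b,a]$ | $u^b(x)$ |
| pass | $0$ |

A *challenger* $f$ is a rule that sees $H_t$ and $(b_t,a_t)$, and picks an objection. The regret $\mathrm{Reg}(f)$ is its expected total score under $u_1,\dots,u_T$. Let $g_t\ge0$ be the largest score of any objection under $\pi_t$, and put

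$$\mathrm{Gap}=E\sum_{t\le T}g_t=\max_f\mathrm{Reg}(f).$$

**Interpreting the objective:** A small Gap means that the market maker does not lose money on any publicly recognizable set of rounds. It also means that a rival who knows the true model cannot profit by quoting inside the spread.

The tick does not itself force a positive Gap. For a set $G=\{x_0<\dots<x_K\}$ of consecutive grid points, let $\mathcal C$ be the cone of profit vectors on $G$ with $u^a(x_K)\ge0$ and $u^b(x_0)\ge0$.

**Lemma 1.** *For every $u\in\mathcal C$, some pair $b\le a$ in $G$ admits no objection with positive score under $u$.*

*Proof.* Take an inclusion-minimal interval $[b,a]$ with endpoints in $G$ such that $u^a(a)\ge0$ and $u^b(b)\ge0$. By minimality, every undercut and every improved bid has negative score. ∎

Applying this to $\pi_t$, with $G$ spanning $[-t,t]$, shows that a market maker who knows the market can achieve $\mathrm{Gap}=0$. For classical traders, the Gap also controls the distance to the exact quotes of [9, 18].

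**Proposition 2.** *With classical traders, the equations $a=E[p_t\mid H_t,v_t>a]$ and $b=E[p_t\mid H_t,v_t<b]$ have unique solutions $a_t^*$ and $b_t^*$. Both $|a_t-a_t^*|$ and $|b_t-b_t^*|$ are at most $\varepsilon+g_t/\beta$.*

The proof is in Appendix A.1. Throughout, $\tilde O$ hides factors polynomial in $1/\alpha$ and $\log(T/\varepsilon)$.

## 4 Estimating the price from trades

### 4.1 Details and intuition

We use the parameters

$$\ell=10\log(2T/\varepsilon),\qquad m=\lceil600^2\ell^3/\alpha^2\rceil,\qquad \kappa=\frac1{200\sqrt{m\ell}},\qquad k=\lceil\log_2(1/\varepsilon)\rceil+2,$$

$$L=2^{k+1}m,\qquad K=2L/\varepsilon,\qquad\rho=km+2.$$

Thus $L=\tilde O(1/\varepsilon)$, $K=\tilde O(\varepsilon^{-2})$ and $km\le L/8$. The market maker keeps a *centre* $c$, initially the grid point nearest to $0$. Its *window* $G=\{x_0<\dots<x_K\}$ consists of the grid points in $[c-L,c+L]$.

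> **Algorithm 1: a probe starting in round $t$**
>
> 1. In round $t$, post one of three *tests*, each with probability $1/3$: the wide pair $(x_0,x_K)$, a uniformly random cell $(x_i,x_{i+1})$, or a uniformly random point $(x_i,x_i)$.
> 2. Set $e=c$. For $r=L,L/2,\dots,4m$, run a *stage* of $m$ rounds.
>    - In its $j$-th round, draw a uniform grid point $U_j\in[e-3r,e+3r)$ and a fair sign $\xi_j$. Post $a=b=U_j-\xi_jr$, and set $Z_j=2\xi_j\mathbf 1\{\text{the trader buys}\}$.
>    - With $w_1=1$ and $w_{j+1}=w_j(1-\kappa Z_j)$, compute $y=\sum_{j\le m}\kappa w_jZ_jU_j+w_{m+1}e$. Replace $e$ by the point of $G$ nearest to $y$.
> 3. Set $Y=e$, compute $\hat u_t$ by (1), and make $Y$ the new centre.

Let $[\cdot]_\rho$ denote clipping to $[-\rho,\rho]$. For $x\in G$ define

$$\hat u^a_t(x)=\begin{cases}3(x_K-Y)\mathbf 1\{d_t=1\}&\text{wide test},\\ 3K\big([x_i-Y]_\rho\mathbf 1\{d_t=0\}-\varepsilon\mathbf 1\{d_t=1\}\big)&\text{cell }i\text{ with }x\le x_i,\\ -3(K+1)[x_i-Y]_\rho\mathbf 1\{d_t=0\}&\text{point }i\text{ with }x\le x_i<x_K,\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

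The estimate $\hat u^b_t$ is the mirror image, obtained by negating all prices and exchanging buys with sells.

The random sign cancels, on average, every trader who ignores prices. Hence $Z_j$ estimates whether a price-sensitive trader has a valuation within $r$ of $U_j$. One can think of $\kappa Z_j$ as a signed probability of stopping and reporting $U_j$. A martingale has the same mean at every bounded stopping time, so we do not need to know when, or how often, informed traders arrive.

**Schedule.** Both of our algorithms use the following schedule. A round $t\le T-km$ is *free* if no earlier probe is still running. In a free round, a probe starts with probability $\varepsilon^2$. Otherwise the round is *ordinary*, and the market maker posts a pair from $G$. In any rounds left over at the end, it posts $a=b=c$.

### 4.2 Theoretical guarantees

Let $V=36L^2+36K\rho^2=\tilde O(\varepsilon^{-2})$. Let $\mathcal G_t$ consist of $\mathcal F_{t-1}$ and $(s_t,p_t,v_t)$. For a free round, put $\bar u_t=E[\hat u_t\mid\mathcal G_t,\text{ a probe starts at }t]$. Norms of profit vectors are taken over the current window.

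**Lemma 3.** *The following hold however the ordinary quotes are chosen from $G$.*

1. *For any law of the valuations, $\hat u_t\in\mathcal C$ and $\|\hat u_t\|_\infty\le V$. Each coordinate of $\hat u_t$ has second moment at most $V$, given the past, $v_t$ and the start of a probe.*
2. *In an admissible market, $E\sum_{t\text{ free}}\|\bar u_t-u_t\|_\infty=\tilde O(\varepsilon T)$.*
3. *In an admissible market, the rounds that are not ordinary contribute $\tilde O(\varepsilon T+1/\varepsilon)$ to the regret of any challenger.*

The proof is in Appendix A.2.

**Silent rounds.** On a blockchain, a trader who declines may be indistinguishable from no trader at all. To model this, allow $v_t=\varnothing$, which is not finite and produces no trade. Replace the test by a uniformly random point $(x_i,x_i)$, and use

$$\hat u^a_t(x)=(K+1)(x-Y)\mathbf 1\{x_i=x,\ d_t=1\}$$

and its mirror image. Lemma 3 then holds with $V=4L^2(K+1)=\tilde O(\varepsilon^{-4})$. Theorems 4 and 6 below hold with $\varepsilon^{-7}$ in place of $\varepsilon^{-5}$, so the exponent $5/6$ becomes $7/8$.

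## 5 Bayesian algorithm for unknown parameters

### 5.1 Details and intuition

Let $Q$ be any probability model for signals and valuations, typically a mixture over unknown parameters. It does not have to mention a price. The market maker asks what a probe would report if one were started now.

> **Algorithm 2: Bayesian quotes**
>
> Follow the schedule. In an ordinary round $t$:
> 1. Compute $\pi_t^Q=E_Q[\hat u_t\mid\text{observations so far, a probe starts at }t]$, which lies in $\mathcal C$.
> 2. Post the pair that Lemma 1 gives for $\pi_t^Q$.

Probes start at random. A model that predicts the actual probes well must therefore also predict the ones that were never run.

### 5.2 Theoretical guarantees

**Theorem 4.** *Consider any admissible market. Let $D$ be the Kullback–Leibler divergence of the true law of the algorithm's observations and coins from their law under $Q$. Then Algorithm 2 satisfies*

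$$\mathrm{Gap}=\tilde O\big(\varepsilon T+\varepsilon^{-5}(1+D)\big).$$

A *hidden Markov market* has no signals and has a hidden regime $h_t\in\{1,\dots,S\}$. Given the past, the triple $(h_t,\ p_t-p_{t-1},\ v_t-p_t)$ has a law that depends only on $h_{t-1}$. Each of these $S$ laws is arbitrary, subject to (A1) and (A2). No mixing or identifiability condition is imposed.

**Corollary 5.** *For suitable $Q$ and $\varepsilon$, which do not depend on the $S$ unknown laws, Algorithm 2 satisfies the following in every hidden Markov market.*

1. *If jumps and finite valuation errors lie in a known lattice $\gamma\mathbb Z$ with $\gamma\le1$, then $\mathrm{Gap}+\varepsilon T=\tilde O\big((S/\gamma)^{1/3}T^{5/6}\big)$.*
2. *For arbitrary real-valued laws, with the grid shifted by a uniformly random offset, $\mathrm{Gap}+\varepsilon T=\tilde O\big(S^{1/16}T^{31/32}\big)$.*

*With classical traders, the same bounds divided by $\beta$ hold for $E\sum_t(|a_t-a_t^*|+|b_t-b_t^*|)$.*

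This answers the question of [18]. The comparison is with the quotes of a Bayesian who knows the whole model and has seen the same history. The model itself need not be identified. The proofs are in Appendices A.3 and A.4.

## 6 Data-driven algorithm for arbitrary markets

### 6.1 Algorithm design and intuition

We now drop the model. The market maker is given a list of $N\ge2$ challengers, and simulates their competition against itself. It gives more weight to those that have scored well on past probes, and then quotes so that the weighted population cannot gain.

Let $\phi^f_t(\mu,u)$ be the mean score of $f$ at history $H_t$, under the profit vector $u$, when the pair of quotes is drawn from $\mu$. This is bilinear in $\mu$ and $u$.

> **Algorithm 3: quoting against challengers**
>
> Set $\lambda=\varepsilon/V$ and start with uniform weights $W^f$. Follow the schedule. In a free round $t$:
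> 1. Find a distribution $\mu_t$ on pairs in $G$ such that $\sum_fW^f\phi^f_t(\mu_t,u)\le0$ for all $u\in\mathcal C$.
> 2. If the round is ordinary, post a pair drawn from $\mu_t$.
> 3. Otherwise run the probe, multiply each $W^f$ by $\exp(\lambda\phi^f_t(\mu_t,\hat u_t))$, and normalize.

Step 1 is a linear program with $O(K^2)$ variables. We show in the proof that it is always feasible.

### 6.2 Theoretical guarantees

**Theorem 6.** *In every admissible market, Algorithm 3 satisfies*

$$\mathrm{Reg}(f)=\tilde O\big(\varepsilon T+\varepsilon^{-5}\log N\big)$$

*for every listed challenger $f$. For $\log N\le T$ and $\varepsilon\asymp(T^{-1}\log N)^{1/6}$, this is $\tilde O(T^{5/6}\log^{1/6}N)$.*

If the venue's tick is coarser than this $\varepsilon$, we run the algorithm on a refinement of its grid, which only adds objections. The list may include rules built on a price feed. The bound holds whether that feed is honest or manipulated.

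The exponent comes from a balance. If probes are $n$ rounds apart, the price can drift by $\sqrt n$ between them, so probing costs about $1/\sqrt n$ per round. There are $T/n$ samples with noise $\sqrt n$ each, so the statistical error is about $n/\sqrt T$. The two terms meet at $n=T^{1/3}$.

A short explicit list already gives the three properties sought in [18].

**Corollary 7.** *Suppose the traders are classical, and let $\bar\sigma=\frac1TE\sum_t(p_t-p_{t-1})^2$, which the market maker does not know. With $\varepsilon\asymp T^{-1/6}$ and an explicit list of $O(1/\varepsilon)$ challengers, Algorithm 3 runs in polynomial time and satisfies*

$$\Big|\frac1TE\sum_t\big(u^a_t(a_t)+u^b_t(b_t)\big)\Big|=\tilde O(\varepsilon),$$

$$\frac1TE\sum_t(a_t-b_t)\le\frac{\sqrt{\bar\sigma}+\tilde O(\varepsilon)}\beta,\qquad \frac1TE\sum_t\mathrm{dist}(p_t,[b_t,a_t])\le\frac{\sqrt{\bar\sigma}+\tilde O(\varepsilon)}{2\alpha\beta}.$$

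Volatility and informedness may vary adversarially here. The proofs are in Appendices A.5 and A.6.

### 6.3 The cost of having no oracle

**Theorem 8.** *There is an absolute constant $c_0>0$ with the following property. For $T\ge500$, $2\le N\le2^T$ and every tick, there is a family of at most $N$ admissible markets with $\alpha=1/2$, none of which reacts to quotes, such that every market maker has*

$$\mathrm{Gap}\ge c_0\,T^{5/6}\log^{1/6}N$$

*in at least one of them.*

Each market has a single best challenger, namely the rule that attains $g_t$. Listing these $N$ rules shows that Theorem 6 is optimal up to logarithmic factors in $T$. It also shows that the minimax Gap over $N$ candidate markets is $\tilde\Theta(T^{5/6}\log^{1/6}N)$, for constant $\alpha\le1/2$ and every tick of at least $(T^{-1}\log N)^{1/6}$.

In the hard markets, contrarian orders hide the direction in which the price has moved. The market maker must either pay to discover that direction, or rely on a faint public hint that it has too few samples to interpret. The proof is in Appendix A.7.

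### 6.4 Limitations

We assume unit trades, no inventory limit, and bounded jumps and valuation errors. Assumption (A2) must also hold during probes, so a coalition of all informed traders could defeat the method.

The lower bound uses public signals and price-insensitive orders that are correlated with the price. It does not rule out faster rates in narrower classes, such as the two-parameter model of [18]. We do not claim that the exponents $7/8$ and $31/32$ are optimal, or that the mixtures in Corollary 5 can be computed efficiently. The constants have not been tuned for practical use.

## 7 Discussion

**Order flow as an oracle:** For the purpose of competitive pricing, the martingale property and a few unbiased traders can replace both a price feed and a model. The replacement has a cost, whose worst-case order is determined by Theorems 6 and 8.

**Variable trade sizes and inventory:** A bonding curve reveals more about each valuation than a pair of quotes does, and may permit faster rates. Inventory limits would change the benchmark itself, since the Glosten–Milgrom quotes need not balance purchases and sales.

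## References

1. J. Abernethy and S. Kale. Adaptive market making via online learning. *NeurIPS*, 2013.
2. D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
3. A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 2007.
4. N. Cesa-Bianchi, T. Cesari, R. Colomboni, L. Foscari and V. Pathak. Market making without regret. *COLT*, 2025.
5. N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 2005.
6. N. T. Chan and C. Shelton. An electronic market-maker. MIT AI Memo 2001-005.
7. J.-E. Colliard, T. Foucault and S. Lovo. Algorithmic pricing and liquidity in securities markets. CEPR DP17606, 2022.
8. S. Das. A learning market-maker in the Glosten–Milgrom model. *Quantitative Finance*, 2005.
9. L. Glosten and P. Milgrom. Bid, ask and transaction prices in a specialist market with heterogeneously informed traders. *J. Financial Economics*, 1985.
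10. J. Hasbrouck. Measuring the information content of stock trades. *J. Finance*, 1991.
11. R. Karp and R. Kleinberg. Noisy binary search and its applications. *SODA*, 2007.
12. C. Kühn and M. Riedel. Price-setting of market makers: a filtering problem with an endogenous filtration. arXiv:1210.4000.
13. D. Lee, G. Noarov, M. Pai and A. Roth. Online minimax multiobjective optimization: multicalibeating and other applications. *NeurIPS*, 2022.
14. D. Maran and M. Restelli. Online market making and the value of observing the order book. arXiv:2605.19584.
15. D. Maran, M. Restelli and F. E. Stradi. No-regret revenue maximization in sequential market making under inventory constraints. arXiv:2610.24562.
16. N. Merhav and M. Feder. Universal prediction. *IEEE Trans. Inf. Theory*, 1998.
17. J. Milionis, C. Moallemi, T. Roughgarden and A. L. Zhang. Automated market making and loss-versus-rebalancing. arXiv:2208.06046.
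18. V. Nadkarni, J. Hu, R. Rana, C. Jin, S. Kulkarni and P. Viswanath. ZeroSwap: data-driven optimal market making in DeFi. arXiv:2310.09413.
19. V. Nadkarni, S. Kulkarni and P. Viswanath. Adaptive curves for optimally efficient market making. *AFT*, 2024.
20. M. Onger and L. Foscari. Equilibria and learning in competitive market making. arXiv:2610.30891.
21. R. Paes Leme, B. Sivan, Y. Teng and P. Worah. Learning to price against a moving target. *ICML*, 2021.

## Appendix A: Theoretical guarantees

We use the maximal Azuma–Hoeffding inequality in the following form. If $n$ adapted variables are bounded by $A$ in absolute value, then some partial sum exceeds the sum of the conditional means by $A\sqrt{2n\ell}$ with probability at most $e^{-\ell}$. The same holds for the lower tail.

### A.1 Proof of Proposition 2

For classical traders,

$$\pi^a_t(x)=E[\beta_t(x-p_t)-(1-2\beta_t)(p_t-x)^+\mid H_t],$$

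$$\pi^b_t(x)=E[\beta_t(p_t-x)-(1-2\beta_t)(x-p_t)^+\mid H_t].$$

So $\pi^a_t$ increases and $\pi^b_t$ decreases, with slopes of absolute value in $[\beta,1]$. Their unique zeros are $a_t^*$ and $b_t^*$. Also $\pi^a_t+\pi^b_t\le0$, which gives $b_t^*\le a_t^*$.

The first two objections give $a_t\ge a_t^*-g_t/\beta$ and $b_t\le b_t^*+g_t/\beta$. Let $x$ be the grid point in $[a_t-\varepsilon,a_t)$. If $x\ge b_t$, undercutting at $x$ gives $x\le a_t^*+g_t/\beta$. If $x<b_t$, the same bound follows from $b_t^*\le a_t^*$. Hence $a_t\le a_t^*+\varepsilon+g_t/\beta$. The bid is symmetric. ∎

### A.2 Proof of Lemma 3

**One stage.** Consider a stage with estimate $e$ and radius $r\ge4m$. Let $P_0$ be the price just before it, and let $P_1,\dots,P_m$ be the prices during it. Suppose $|P_0-e|\le r$. Then every price and finite valuation in the stage is within $2r$ of $e$.

Fix the valuation $v$ in round $j$. Averaging $Z_j$ over $\xi_j$ gives $\mathbf 1\{v-r\le U_j<v+r\}$ if $v$ is finite, and $0$ otherwise. For finite $v$, the interval $[v-r,v+r)$ contains exactly one third of the possible values of $U_j$, and their mean is within $\varepsilon/2$ of $v$. By (A2), conditionally on the preceding rounds,

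$$E Z_j\ge\alpha/3,\qquad|E[Z_j(U_j-P_j)]|\le\varepsilon/6.$$

Put $\zeta_j=\kappa Z_j(U_j-P_j)+P_j-P_{j-1}$. Then $|\zeta_j|\le10\kappa r+1$. By (A1), its conditional mean is at most $\kappa\varepsilon/6$ in absolute value. Since

$$w_j\zeta_j=\kappa w_jZ_jU_j+w_{j+1}P_j-w_jP_{j-1},$$

summation gives

$$y-P_0=\sum_{j\le m}w_j\zeta_j+w_{m+1}(e-P_m).\tag{2}$$

The weights are positive. With probability at least $1-e^{-\ell}$, for all $j\le m$,

$$\log w_{j+1}\le-\kappa\sum_{i\le j}Z_i\le-\kappa\alpha j/3+2\kappa\sqrt{2m\ell}.$$

By the choice of $\kappa$ and $m$, this gives $w_j\le2$ for all $j$, and $w_{m+1}\le2e^{-\ell}$.

Let $M=\sum_j\min(w_j,2)\zeta_j$. Its conditional mean at the start of the stage is at most $\kappa m\varepsilon/3$ in absolute value. With probability at least $1-2e^{-\ell}$,

$$|M|\le2(10\kappa r+1)\sqrt{2m\ell}+\kappa m\varepsilon/3\le r/6,$$

where we used $\sqrt{m\ell}\le m/600\le r/2400$. Call the stage *successful* if both events occur. In that case (2) gives

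$$|y-P_0-M|\le4re^{-\ell},\qquad|y-P_0|\le r/5.\tag{3}$$

**One probe.** Suppose that a probe starts at $t$ with $|p_t-c|\le L/2$, and condition on $\mathcal F_t$. The first stage satisfies $|P_0-e|\le r$. After each successful stage, $|y-c|\le L/2+km+L/5\le L$, so rounding to $G$ moves $y$ by at most $\varepsilon/2$. The new estimate is then within $m+r/5+\varepsilon/2\le r/2$ of $P_m$, as the next stage requires.

All $k$ stages therefore succeed with probability at least $1-3ke^{-\ell}$. The last has $r=4m$, so on this event

$$|Y-p_t|\le km,\qquad|Y-p_{t+km}|\le2m.\tag{4}$$

Now let $P_0$ and $M$ refer to the last stage, with $M=0$ if an earlier stage failed. By (A1), $E[P_0\mid\mathcal F_t]=p_t$. On success, (3) gives $|Y-P_0-M|\le\varepsilon/2+4re^{-\ell}$. In every case, $|Y-P_0|$ and $|M|$ are $\tilde O(1/\varepsilon)$. Hence

$$|E[Y\mid\mathcal F_t]-p_t|=\tilde O(\varepsilon).\tag{5}$$

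**The price stays in the window.** Let $n=\lceil\ell/\varepsilon^2\rceil$. Start from time $0$ or from the end of a successful probe, when the price is within $2m$ of the centre. Except with probability $3e^{-\ell}$, two things hold:

- at most $n$ free rounds occur up to and including the start of the next probe;
- the price moves by at most $\sqrt{2n\ell}\le2\ell/\varepsilon$ in the next $n$ rounds.

We have $2m+2\ell/\varepsilon\le L/2$. By induction and a union bound, with probability $1-O(kTe^{-\ell})$ all probes succeed and $|p_t-c|\le L/2$ in every free round.

The centre moves by at most $L$ per probe, so prices and quotes are always $\tilde O(T/\varepsilon)$. Since $e^{-\ell}=(\varepsilon/2T)^{10}$, the exceptional event contributes $\tilde O(\varepsilon)$ to each sum below.

**Part 1.** We have $\hat u_t\in\mathcal C$ because $Y\in G$. Each coordinate is at most $6L$ in absolute value, unless the test is a cell or a point and $d_t=0$. In that case it is at most $3(K+1)\rho$. A given valuation lies in at most two cells and equals at most one point, so this case has probability at most $1/K$. The second moment is thus at most $36L^2+9(K+1)^2\rho^2/K\le V$. Both sure bounds are also at most $V$.

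**Part 2.** For $x\in G$, telescoping gives

$$u^a_t(x)=(x_K-p_t)\mathbf 1\{v_t>x_K\}+\sum_{i:\,x\le x_i<x_K}\Big[(x_i-p_t)\mathbf 1\{x_i<v_t\le x_{i+1}\}-\varepsilon\mathbf 1\{v_t>x_{i+1}\}\Big].$$

The indicator of $x_i<v_t\le x_{i+1}$ equals the indicator of no trade in cell $i$, minus the indicator of no trade at point $i$. So if $Y$ is replaced by $p_t$ and the clipping is removed, the mean of (1) over the test is exactly $u^a_t(x)$.

Suppose $|p_t-c|\le L/2$. No trade at a cell or a point implies $|x_i-p_t|\le1+\varepsilon$. By (4), the clipping is then inactive on success. Removing it changes the mean by at most $O(LKke^{-\ell})=\tilde O(\varepsilon)$.

Without clipping, (1) is affine in $Y$. The coefficient of $Y$ is $\mathcal F_t$-measurable, and its mean absolute value given $\mathcal G_t$ is at most $4$. Now (5) gives $|\bar u^a_t(x)-u^a_t(x)|=\tilde O(\varepsilon)$, uniformly in $x$. The bid is symmetric, and summing over free rounds proves the claim.

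**Part 3.** The expected number of rounds that are not ordinary is at most $\varepsilon^2T(km+1)+km$. Outside the exceptional event, in these rounds the quotes are within $5L$ of the centre and the price is within $L$ of it. Every score is then at most $6L=\tilde O(1/\varepsilon)$.

**Silent rounds.** A silent round has $Z_j=0$, so (4) and (5) are unchanged. The alternative estimate lies in $\mathcal C$, is bounded by $2L(K+1)$, and has second moment at most $4L^2(K+1)$. It is affine in $Y$, with a coefficient of mean absolute value at most $1$. It is unbiased when $Y$ is replaced by $p_t$. The same proof applies. ∎

### A.3 Proof of Theorem 4

In a free round $t\,$, let $\pi^P_t$ be defined like $\pi^Q_t$, but under the true law. Let $D_t$ be the divergence between the true law and the $Q$-law of the record of a probe starting at $t$, given the observations and coins so far. Probes occupy disjoint sets of rounds, so the chain rule for divergence gives

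$$\varepsilon^2E\sum_{t\text{ free}}D_t\le D.$$

Let $X$ be a coordinate of $\hat u_t$ or its negative, and let $\lambda=\varepsilon/V$. We use the variational inequality for divergence, the bound $e^z\le1+z+z^2$ for $|z|\le1$, and Lemma 3(1) under $Q$. Conditionally on the same information,

$$\lambda E_PX\le D_t+\log E_Qe^{\lambda X}\le D_t+\lambda E_QX+\lambda^2V.$$

Thus $\|\pi^P_t-\pi^Q_t\|_\infty\le VD_t/\varepsilon+\varepsilon$.

By Lemma 3(2) and Jensen's inequality, $E\sum_{t\text{ free}}\|\pi_t-\pi^P_t\|_\infty=\tilde O(\varepsilon T)$. In an ordinary round, no objection has positive score under $\pi^Q_t$, so $g_t\le\|\pi_t-\pi^Q_t\|_\infty$. Summing, and applying Lemma 3(3) to the best challenger, gives

$$\mathrm{Gap}\le\tilde O(\varepsilon T+1/\varepsilon)+\varepsilon^{-3}VD.\qquad∎$$

### A.4 Proof of Corollary 5

**Lattice laws.** The triple of regime, jump and valuation error takes $A=O(S/\gamma^2)$ values. Let $Q$ choose the initial regime uniformly, and each of the $S$ laws independently and uniformly from the simplex.

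Under the uniform mixture, a string of length $n$ over $A$ symbols has at least $\binom{n+A-1}{A-1}^{-1}$ times its probability under any i.i.d. law. Apply this separately to the triples that follow each regime. The divergence between the true law and the $Q$-law of the sequence of triples is then at most $SA\log(T+1)+\log S$.

The observations are a function of this sequence and of the algorithm's coins. By data processing, $D=\tilde O(S^2/\gamma^2)$. Take $\varepsilon\asymp\min\{1/4,(S^2/\gamma^2T)^{1/6}\}$ in Theorem 4. If the minimum is $1/4$, use instead the trivial bound $\mathrm{Gap}=\tilde O(T)$, which holds because the price stays in the window.

**Arbitrary laws.** Lemma 3, Theorem 4 and Proposition 2 hold for any shifted grid $o+\varepsilon\mathbb Z$. Draw $o$ uniformly from $[0,\varepsilon)$. Put $\gamma=\varepsilon^{13}$, and divide time into blocks of $\varepsilon^{-6}$ rounds. We describe the valuations by three sequences.

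1. The regimes, jumps and valuation errors, with finite values rounded to $\gamma\mathbb Z$. This sequence has the Markov structure treated above.
2. The prices at the block boundaries, rounded to $\gamma\mathbb Z$. There are at most $\varepsilon^6T$ of them after $p_0$, each with at most $2T/\gamma+1$ possible values.
3. Corrections, defined as follows. Summing rounded jumps from the last block boundary, and adding the rounded error, reconstructs each finite $v_t$ to within $(\varepsilon^{-6}+2)\gamma/2\le\varepsilon^7$. Let $C_t\in\{-1,0,1\}$ be the index of the grid cell of $v_t$ minus that of its reconstruction. Set $C_t=0$ for infinite $v_t$. Averaging over $o$ gives $\Pr[C_t\ne0]\le\varepsilon^6$.

Under $Q$, let these sequences be independent. The first has the mixture law above, and the second is uniform. The third is i.i.d., with probability $\varepsilon^6$ for each of $\pm1$. A finite valuation under $Q$ is the midpoint of the corrected cell.

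The true probability of the three sequences is at most that of the first. Their divergence from $Q$, averaged over $o$, is therefore at most

$$\tilde O(S^2/\gamma^2)+\varepsilon^6T\log(2T/\gamma+1)+O(\varepsilon^6T\log(1/\varepsilon)).$$

All quotes are grid points, and almost surely no valuation is one. So the three sequences and the coins determine the observations, and $E_oD=\tilde O(S^2\varepsilon^{-26}+\varepsilon^6T)$. Theorem 4 gives $\mathrm{Gap}=\tilde O(\varepsilon T+S^2\varepsilon^{-31})$. Take $\varepsilon\asymp\min\{1/4,(S^2/T)^{1/32}\}$, with the same trivial case as before.

The final assertion follows from Proposition 2. ∎

### A.5 Proof of Theorem 6

**Feasibility.** Let $W_t$ be the weights at the start of a free round $t$, and put $\Phi(\mu,u)=\sum_fW_t^f\phi^f_t(\mu,u)$. By Lemma 1, for each $u\in\mathcal C$ there is a point mass $\mu$ with $\Phi(\mu,u)\le0$. Apply von Neumann's minimax theorem, with $u$ ranging over $\mathcal C\cap[-1,1]^{2K+2}$. It gives one $\mu_t$ that works for all such $u$, and by scaling for all of $\mathcal C$.

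The condition on $\mu_t$ is linear. It says that the coefficients of $u^a(x_K)$ and $u^b(x_0)$ in $\Phi(\mu_t,\cdot)$ are nonpositive, and that all other coefficients vanish.

**Regret.** Write $\hat\phi^f_t=\phi^f_t(\mu_t,\hat u_t)$ when a probe starts at $t$. Since $\hat u_t\in\mathcal C$, we have $\sum_fW_t^f\hat\phi^f_t\le0$. Since also $|\lambda\hat\phi^f_t|\le1$,

$$\log\sum_fW_t^fe^{\lambda\hat\phi^f_t}\le\lambda^2\sum_fW_t^f(\hat\phi^f_t)^2.$$

Sum this over all probes. The final normalized weight of any challenger $f$ is at most $1$, so

$$\sum_{\text{probes}}\hat\phi^f_t\le\frac{\log N}\lambda+\lambda\sum_{\text{probes}}\sum_{f'}W_t^{f'}(\hat\phi^{f'}_t)^2.$$

Each $\hat\phi^{f'}_t$ is an average of zeros and signed coordinates of $\hat u_t$, with coefficients fixed before the probe. By Lemma 3(1) and Jensen's inequality, its conditional second moment is at most $V$. A free round starts a probe with probability $\varepsilon^2$, independently of $\mathcal G_t$. Taking expectations and dividing by $\varepsilon^2$ gives

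$$E\sum_{t\text{ free}}\phi^f_t(\mu_t,\bar u_t)\le\varepsilon^{-3}V\log N+\varepsilon T.$$

By Lemma 3(2), replacing $\bar u_t$ by $u_t$ adds at most $\tilde O(\varepsilon T)$. The expected score of $f$ in ordinary rounds is $1-\varepsilon^2$ times the resulting sum. Lemma 3(3) bounds the other rounds. ∎

### A.6 Proof of Corollary 7

Let $A_t$ be events determined by $H_t$ and the current quotes. Consider two challengers that pass outside $A_t$. On $A_t$:

- the first objects that the ask is too low;
- the second undercuts by one tick if $a_t>b_t$, and objects that the bid is too high if $a_t=b_t$.

By Appendix A.1, $\pi^a_t$ is $1$-Lipschitz and $-\pi^b_t\ge\pi^a_t$. So the second challenger has conditional mean score at least $\pi^a_t(a_t)-\varepsilon$ on $A_t$. If both challengers are listed, Theorem 6 gives

$$\Big|E\sum_t\mathbf 1_{A_t}u^a_t(a_t)\Big|=\tilde O(\varepsilon T).\tag{6}$$

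Their mirror images give the same bound for the bid.

For each $\delta\in\{\varepsilon,2\varepsilon,\dots,1\}$, define a process $q_t$ with $q_0=0$. It is unchanged when there is no trade. After a trade at price $y_t$, set $q_t=q_{t-1}+\delta\iota_t$, where $\iota_t=1$ if $y_t\ge q_{t-1}$ and $\iota_t=-1$ otherwise.

For each $\delta$, list the ask challengers for the event $\{a_t\ge q_{t-1}\}$ and for its complement. Likewise list the bid challengers for $\{b_t\ge q_{t-1}\}$ and for its complement. This makes $8/\varepsilon$ challengers, so each round solves a linear program of polynomial size. Adding the four instances of (6) proves the bound on profit.

In a round with a trade,

$$(p_t-q_t)^2=(p_t-q_{t-1})^2+\delta^2-2\delta|y_t-q_{t-1}|-2\delta\iota_t(p_t-y_t).$$

By (6), the expected sum of $\iota_t(p_t-y_t)$ over trades is $\tilde O(\varepsilon T)$ in absolute value. By (A1),

$$E(p_t-q_{t-1})^2=E(p_{t-1}-q_{t-1})^2+E(p_t-p_{t-1})^2.$$

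Telescoping gives

$$\frac1TE\sum_t\mathbf 1\{d_t\ne0\}|y_t-q_{t-1}|\le\frac{\bar\sigma}{2\delta}+\frac\delta2+\tilde O(\varepsilon).$$

Each side trades with conditional probability at least $\beta$. The left side is therefore at least $\beta$ times the average spread. Choosing $\delta\in[\sqrt{\bar\sigma},\sqrt{\bar\sigma}+\varepsilon]$ proves the second bound.

Finally, the mean profit in round $t$, given the past, the signal, the price and the quotes, is

$$\beta_t(a_t-b_t)-(1-2\beta_t)\,\mathrm{dist}(p_t,[b_t,a_t])\le\tfrac12(a_t-b_t)-\alpha\,\mathrm{dist}(p_t,[b_t,a_t]).$$

The first two bounds now give the third. ∎

### A.7 Proof of Theorem 8

**The markets.** Put $n=\lfloor\log_2N\rfloor$ and $R=\lceil(6T/n)^{1/6}\rceil$. Then $R\ge2$ and $8R^2\le T$. The markets are indexed by $\theta\in\{\pm1\}^n$, and time is divided into *cycles*.

Let $c$ be the price just before a cycle, and put $z_t=p_t-c$. The process $z_t$ performs a simple random walk from $0$. If it returns to $0$, the cycle ends. If it reaches $\pm R$ first, it stays there for a *hold* of $R^2$ rounds, counting the round of arrival, and then the cycle ends.

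The public signal reveals $c$ and $|z_t|$. Holds are assigned the indices $1,\dots,n$ in cyclic order. Throughout a hold with index $i$, the signal also shows a fixed hint $\chi\in\{\pm1\}$. The product $\chi\operatorname{sgn}z_t$ is drawn independently, with mean $\theta_i/R^2$.

If $z_t\ne0$, the valuation is $p_t$ or $-\operatorname{sgn}(z_t)\cdot\infty$, with probability $1/2$ each. If $z_t=0$, it is $p_t$. These markets are admissible with $\alpha=1/2$, and they ignore the quotes.

**The gap in one round.** Translate prices by the integer $c$, so that $c=0$. Call a round *exposed* if $\max(|a_t|,|b_t|)\ge|z_t|\ge1$. In an unexposed round with $z_t\neq0$, the trade is a fair coin, whatever the sign of $z_t$.

Consider the rounds of a cycle up to and including its first exposed round. In these rounds $\bar z=E[z_t\mid H_t]$ equals $0$ before the hold and $\theta_i\chi/R$ during it. Write $r=|z_t|\ge1$ and $q=\Pr[z_t>0\mid H_t]$. Then $|\bar z|\le r/4$, and

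$$\pi^a_t(x)=\tfrac q2\min(x-r,0)+\tfrac{1-q}2\big(x+r+\min(x+r,0)\big).$$

So $\pi^a_t$ is increasing, and it equals $(x-\bar z)/2$ on $[-r,r]$. Symmetrically, $\pi^b_t$ is decreasing, and it equals $(\bar z-x)/2$ there. We draw two conclusions.

*(i) The first exposed round has $g_t\ge r/8$.* Either $a_t\ge r$ or $b_t\le-r$, and by symmetry we assume the former. If $b_t\ge r/2$, then $-\pi^b_t(b_t)\ge r/8$. Otherwise, undercutting at $r-\varepsilon$ scores at least $r/8$.

*(ii) In a hold round before any exposure, $g_t\ge1/(2R)$ for at least one value of $\theta_i$.* If $a_t\le0$, object that the ask is too low when $\bar z=1/R$. If $b_t\ge0$, object that the bid is too high when $\bar z=-1/R$. If $b_t<0<a_t$, undercut at $0$ when $\bar z=-1/R$.

**The gap in one cycle.** Draw $\theta$ uniformly. Fix a cycle that starts by round $T/2$, and condition on the complete past before it, excluding $\theta$. Let $i$ be the index of the next hold, and let $\omega\le1/2$ be the smaller of the two posterior probabilities of $\theta_i$.

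Until the quotes of the first exposed round have been posted, the cycle's public history and quotes are independent of $\theta$. Indeed, $\chi$ on its own is a fair coin. The cycle's whole path of $|z_t|$ is also independent of $\theta$. So observing these leaves $\omega$ unchanged.

Let $\tau$ be the first round of the cycle that is exposed or has $|z_t|\in\{0,R\}$. There are two cases with $z_\tau\neq0$.

- If $0<|z_\tau|<R$, then (i) gives a gap of at least $|z_\tau|/8$.
- If $|z_\tau|=R$, either some hold round is exposed, which costs at least $R/8$, or none is. In the latter case, by (ii), the hold costs at least $\omega R^2/(2R)$ on average over $\theta$.

In every case the cycle costs at least $\omega|z_\tau|/4$, provided that it ends by time $T$.

Until it hits $\{0,R\}$, the process $|z_t|$ is a bounded martingale starting from $1$. Optional stopping gives $E|z_\tau|=1$. The walk lasts $R$ rounds in expectation, so it lasts more than $T/4$ rounds with probability at most $4R/T$. Otherwise the cycle ends by time $T$. Discarding the former event lowers $E|z_\tau|$ by at most $4R^2/T\le1/2$. The cycle's conditional expected contribution to the Gap is therefore at least $\omega/8$.

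**Summing over cycles.** Condition on the entire process $(|z_t|)$, which is independent of $\theta$ and fixes the times of all cycles. The past depends on $\theta_i$ only through the earlier products $\chi\operatorname{sgn}z$ with index $i$. There are at most $T/(nR^2)$ of them.

Each product contributes divergence at most $3R^{-4}$ between the cases $\theta_i=\pm1$. The total divergence is at most $3T/(nR^6)\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Hence $\omega$ has conditional mean at least $1/4$.

Cycle lengths are i.i.d., with mean $R+(R^2-1)/R\le2R$. By Wald's identity, at least $\lfloor T/2\rfloor/(2R)$ cycles start by round $T/2$, in expectation. The Gap averaged over $\theta$ is thus at least

$$\frac{\lfloor T/2\rfloor}{64R}=\Omega\big(T^{5/6}\log^{1/6}N\big),$$

and some $\theta$ attains this bound. ∎

If the signal in these markets also contained $p_{t-1}$, the sign of $z_t$ would be known after the first round of each cycle. Then $\pi_t$ would not depend on $\theta$, and Lemma 1 would give $\mathrm{Gap}=0$. The lower bound is therefore due entirely to the absence of an oracle.
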